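\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kxx}{\mathbf{K}_{\mathbf{xx}}}
\newcommand{\RBT}{R_{\rm BT}}
\newcommand{\RIF}{R_{\rm IF}^{\rm opt}}
\newcommand{\RSUC}{R_{\rm IF\text{-}SUC}^{\rm opt}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Outage Bound for Randomly Precoded Integer-Forcing Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integer-forcing source coding compresses $K$ correlated Gaussian sources with a common lattice codebook, at a sum rate that usually lies close to the Berger-Tung benchmark. Domanovitz and Erez quantified this behavior: if the sources first undergo a Haar-distributed orthonormal transformation, then for every covariance matrix the required rate exceeds the benchmark by more than $\Delta R$ bits with probability at most $c(K)2^{-\Delta R}$, where $c(K)$ is explicit. The present work gives a short proof of their theorem, with a smaller constant for every $K$. Poisson summation shows that an outage forces a certain nonnegative lattice sum to be at least one. The mean of this sum is bounded by an integral, and Markov's inequality completes the proof. No theorem from the geometry of numbers is invoked, and neither surface areas of ellipsoids nor counts of lattice points in shells are needed. The same authors' bound for successive integer forcing with two sources, under the same precoding, follows as a corollary, also with a smaller constant.
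\end{abstract}

\section{Introduction}

Integer-forcing (IF) source coding was introduced by Ordentlich and Erez \cite{OE} for the distributed compression of correlated Gaussian sources under quadratic distortion. The encoders share one pair of nested lattices, and the decoder reaches the quantized sources by way of $K$ linearly independent integer combinations of them. The rate is set by the combination of largest variance. It is close to the Berger-Tung benchmark for typical covariance matrices, but the gap is unbounded in the worst case.

Domanovitz and Erez \cite{DE} showed that large gaps are rare. Their main result, Theorem~2 in \cite{DE}, concerns sources precoded by a matrix from the circular real ensemble (CRE), i.e., a Haar-distributed orthonormal matrix. It states that the gap exceeds $\Delta R$ with probability at most $c(K)2^{-\Delta R}$, whatever the covariance matrix. Bounds of this kind enter the analysis of uplink cloud radio access networks \cite{EN}. A related inverse-volume law is known for the probability that a randomly rotated and translated lattice misses a convex body \cite{BM,Bar}.

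The only earlier proof of the outage bound that we know is the one in \cite{DE}, which builds on its channel coding counterpart \cite{DEch}. It has four stages. A transference theorem of Lagarias, Lenstra and Schnorr \cite{LLS}, together with Blichfeldt's bound on Hermite's constant \cite{Bli}, turns an outage into a short vector of the dual lattice. A union bound is taken over a set of integer vectors that depends on the largest eigenvalue. Each term is estimated through the surface areas of an ellipsoid and of a cap on it. Finally, the terms are summed shell by shell, using lattice point counts and a case distinction on $K$.

We replace these stages by two short lemmas about the function $g(\mb{y})=(1+\pi\|\mb{y}\|^2)e^{-\pi\|\mb{y}\|^2}$. Its Fourier transform is negative outside a ball. After scaling, this implies that in an outage the sum of $g(\mb{v}/2)$ over the nonzero dual vectors $\mb{v}$ is at least one. Further, $g$ decreases with $\|\mb{y}\|$. This implies that the mean of the sum is bounded by an integral, which involves the eigenvalues only through their product. Apart from calculus and Markov's inequality, the proof uses only the Poisson summation formula.

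Several of the underlying ideas are borrowed. Taking a first moment over dual vectors is the strategy of \cite{DE,DEch}. Relating a lattice to its dual by Poisson summation of Gaussians is the method of Banaszczyk \cite{Ban}, extended by Cai \cite{Cai}, and our first lemma is a transference statement in that spirit. Test functions of the form polynomial times Gaussian, with a prescribed sign outside a ball, come from the sphere packing bounds of Cohn and Elkies \cite{CE}; here the sign condition takes the place of Banaszczyk's tail estimates. Comparing a lattice sum with an integral by means of unit cubes goes back to Gauss. The simplification comes from averaging the dual sum itself over the precoder, so that no short dual vector has to be produced and no individual term has to be evaluated.

The paper proceeds as follows. Section~\ref{sec:formulation} recalls the source model and the rates of IF source coding. Section~\ref{sec:cre} describes CRE precoding and states the bound of \cite{DE}. Section~\ref{sec:upper} proves it and derives its consequences for successive IF and for relay networks. The Appendix compares the constants. The results of \cite{DE} on deterministic precoding are separate from the outage bound and are not treated here.

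\section{Problem Formulation and Background}
\label{sec:formulation}

We keep the notation of \cite{DE}. Logarithms are to base $2$, norms are Euclidean, and $\mb{G}^{-T}$ stands for $(\mb{G}^T)^{-1}$.

\subsection{Source Model and Benchmark}

Let $\mb{x}\sim\mathcal{N}(\mb{0},\Kxx)$ be a vector of $K\geq1$ real sources. The $k$th encoder observes i.i.d.\ copies of $x_k$ and describes them at rate $R/K$. A single decoder must reconstruct each source within mean squared error $d$, and by rescaling we take $d=1$. The sum rate $R$ is measured against the Berger-Tung benchmark
\begin{align}
\RBT=\frac12\log\det(\mb{I}+\Kxx).
\end{align}

\subsection{Rates of Integer-Forcing Source Coding}

By Theorem~1 in \cite{OE}, IF source coding achieves every sum rate above
\begin{align}
\RIF(\Kxx)=\frac K2\log\Bigg(\min_{\substack{\mb{A}\in\Z^{K\times K}\\ \det\mb{A}\neq0}}\ \max_{1\leq k\leq K}\mb{a}_k^T(\mb{I}+\Kxx)\mb{a}_k\Bigg),
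\label{eq:rate}
\end{align}
where $\mb{a}_1^T,\ldots,\mb{a}_K^T$ are the rows of $\mb{A}$. The outage bound is a statement about the quantity \eqref{eq:rate}, so the coding theorem plays no part in its proof. The rate $\RSUC(\Kxx)$ of successive IF (see Section~II-C in \cite{DE}) is obtained by replacing $\mb{a}_k^T(\mb{I}+\Kxx)\mb{a}_k$ in \eqref{eq:rate} with $\ell_{k,k}^2$, where $\mb{L}=(\ell_{k,j})$ is the Cholesky factor in
\begin{align}
\mb{A}(\mb{I}+\Kxx)\mb{A}^T=\mb{L}\mb{L}^T.
\label{eq:chol}
\end{align}

\begin{definition}[last successive minimum]
For an invertible $\mb{G}\in\R^{K\times K}$, let $\lambda_K(\mb{G})$ be the least $t$ such that the vectors $\mb{a}\in\Z^K$ with $\|\mb{G}\mb{a}\|\leq t$ span $\R^K$.
\end{definition}

Thus, if $\mb{I}+\Kxx=\mb{G}^T\mb{G}$, then $\RIF(\Kxx)=K\log\lambda_K(\mb{G})$.

\section{CRE-Precoded IF Source Coding and its Outage Probability}
\label{sec:cre}

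Let the sources be multiplied by a CRE matrix $\mb{P}$ before quantization. This leaves $\RBT$ unchanged. By the invariance of Haar measure,
\begin{align}
\mb{I}+\mb{P}\Kxx\mb{P}^T=\mb{U}\mb{D}\mb{U}^T,
\end{align}
where $\mb{U}$ is again drawn from the CRE and $\mb{D}$ is the diagonal matrix of eigenvalues of $\mb{I}+\Kxx$. The latter belongs to the set $\mathbb{D}(\RBT,K)$ of $K\times K$ diagonal matrices with positive diagonal entries and determinant $2^{2\RBT}$. The IF rate of the precoded sources is
\begin{align}
\RIF(\mb{D},\mb{U})=K\log\lambda_K\big(\mb{D}^{1/2}\mb{U}^T\big),
\label{eq:rateDU}
\end{align}
and we write $\RSUC(\mb{D},\mb{U})$ for their successive IF rate. An \emph{outage} is the event $\RIF(\mb{D},\mb{U})>\RBT+\Delta R$.

Theorem~2 in \cite{DE} asserts that for every $\mb{D}\in\mathbb{D}(\RBT,K)$ the outage probability is at most $c(K)2^{-\Delta R}$, where
\begin{align}
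c(K)&=K\alpha(K)^{K/2}(K+c_{\max})\frac{\pi^{K/2}}{\Gamma(1+K/2)},\label{eq:c}\\
\alpha(K)&=\frac{K+3}{4}\cdot\frac2\pi\,\Gamma\Big(2+\frac K2\Big)^{2/K},\label{eq:alpha}\\
c_{\max}&=\begin{cases}
\big(2+\frac{\sqrt K}{2}\big)^K-\big(1-\frac{\sqrt K}{2}\big)^K,&1\leq K<4,\\
\big(1+\sqrt K\big)^K,&K\geq4.
\end{cases}\label{eq:cmax}
\end{align}
This is the statement that we prove next.\footnote{Formula \eqref{eq:alpha} is (47) in \cite{DE}. It contains Blichfeldt's bound to the first power, although the transference inequality (32) in \cite{DE} involves the square of Hermite's constant; compare (40) in \cite{DEch}. Restoring the square would increase $c(K)$. We prove the bound with the smaller, printed constant, which covers both readings.}

\section{Upper Bounds on the Outage Probability via Poisson Summation}
\label{sec:upper}

Write $\hat f(\mb{z})=\int_{\R^K}f(\mb{y})e^{-2\pi i\mb{z}^T\mb{y}}\,d\mb{y}$. The Poisson summation formula \cite[Ch.~VII]{SW}, after a linear change of variables, states that for a Schwartz function $f$, an invertible $\mb{G}\in\R^{K\times K}$ and any $\mb{y}\in\R^K$,
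\begin{align}
\sum_{\mb{m}\in\Z^K}f\big(\mb{G}^{-T}(\mb{m}+\mb{y})\big)=|\det\mb{G}|\sum_{\mb{a}\in\Z^K}\hat f(\mb{G}\mb{a})\,e^{2\pi i\mb{a}^T\mb{y}},
\label{eq:poisson}
\end{align}
both series being absolutely convergent. We apply it to the Fourier pair
\begin{align}
g(\mb{y})=\big(1+\pi\|\mb{y}\|^2\big)e^{-\pi\|\mb{y}\|^2},\qquad
\hat g(\mb{z})=\Big(1+\frac K2-\pi\|\mb{z}\|^2\Big)e^{-\pi\|\mb{z}\|^2}.
\label{eq:pair}
\end{align}
To verify \eqref{eq:pair}, apply $1-\partial/\partial s$ at $s=1$ to $e^{-\pi s\|\mb{y}\|^2}$ and to its transform $s^{-K/2}e^{-\pi\|\mb{z}\|^2/s}$. We use three properties of this pair:
\begin{itemize}
\item $g$ is positive and decreases with $\|\mb{y}\|$, since $(1+u)e^{-u}$ has derivative $-ue^{-u}$.
\item $g(\mb{0})=1$ and $\int g=\hat g(\mb{0})=1+K/2$.
\item $\hat g(\mb{z})<0$ whenever $\|\mb{z}\|>r$, where $r\triangleq\sqrt{(K+2)/(2\pi)}$.
\end{itemize}
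For an invertible $\mb{B}\in\R^{K\times K}$, denote
\begin{align}
S(\mb{B})=\sum_{\mb{m}\in\Z^K\setminus\{\mb{0}\}}g(\mb{B}\mb{m}).
\end{align}

The first lemma shows that this sum detects an outage.

\begin{lemma}
\label{lem:detect}
If $\mb{G}\in\R^{K\times K}$ is invertible and $\lambda_K(\mb{G})>r$, then $S\big(\frac12\mb{G}^{-T}\big)\geq1$.
\end{lemma}

\begin{proof}
The integer vectors $\mb{a}$ with $\|\mb{G}\mb{a}\|\leq r$ do not span $\R^K$, so they are all orthogonal to some nonzero rational vector. Scale it to a vector $\mb{b}\in\Z^K$ whose entries are not all even. If $\mb{a}\in\Z^K$ and $\mb{a}^T\mb{b}$ is odd, then $\|\mb{G}\mb{a}\|>r$ and hence $\hat g(\mb{G}\mb{a})<0$.

Let $\theta(\mb{y})$ be the common value of the two sides of \eqref{eq:poisson} for $f=g$. The right-hand side gives
\begin{align}
\theta(\mb{0})-\theta(\mb{b}/2)=2|\det\mb{G}|\sum_{\mb{a}\in\Z^K:\ \mb{a}^T\mb{b}\ {\rm odd}}\hat g(\mb{G}\mb{a})\leq0.
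\end{align}
The left-hand side has positive terms, so
\begin{align}
1=g(\mb{0})\leq\theta(\mb{0})\leq\theta(\mb{b}/2)
=\sum_{\mb{m}\in\Z^K}g\big(\tfrac12\mb{G}^{-T}(2\mb{m}+\mb{b})\big)\leq S\big(\tfrac12\mb{G}^{-T}\big).
\end{align}
The last step holds because the integer vectors $2\mb{m}+\mb{b}$ are distinct and, having an odd entry, nonzero.
\end{proof}

The second lemma bounds the mean of the sum by an integral.

\begin{lemma}
\label{lem:mean}
For a fixed invertible $\mb{B}\in\R^{K\times K}$, for $\mb{U}$ drawn from the CRE, and with $\kappa\triangleq1+\sqrt K/2$,
\begin{align}
\E\,S(\mb{B}\mb{U}^T)\leq\frac{(1+K/2)\,\kappa^K}{|\det\mb{B}|}.
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi(\mb{y})=\E\,g(\mb{B}\mb{U}^T\mb{y})$. Since $\mb{U}^T\mb{y}$ is uniform on the sphere of radius $\|\mb{y}\|$, the function $\varphi$ depends only on $\|\mb{y}\|$. It decreases with $\|\mb{y}\|$ because $g$ decreases along every ray from the origin. Exchanging integral and expectation gives $\int\varphi=(1+K/2)/|\det\mb{B}|$.

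If $\mb{m}\in\Z^K\setminus\{\mb{0}\}$ and $\mb{y}$ lies in the cube $\mb{m}+[-\frac12,\frac12)^K$, then $\|\mb{y}\|\leq\|\mb{m}\|+\sqrt K/2\leq\kappa\|\mb{m}\|$, and so $\varphi(\mb{m})\leq\varphi(\mb{y}/\kappa)$. These cubes are disjoint and have volume one. Therefore
\begin{equation*}
\E\,S(\mb{B}\mb{U}^T)=\sum_{\mb{m}\neq\mb{0}}\varphi(\mb{m})\leq\int_{\R^K}\varphi(\mb{y}/\kappa)\,d\mb{y}=\frac{(1+K/2)\,\kappa^K}{|\det\mb{B}|}.\qedhere
\end{equation*}
\end{proof}

The outage bound now follows by scaling.

\begin{theorem}
\label{thm:main}
Let $K\geq1$, let $\mb{D}\in\mathbb{D}(\RBT,K)$, and let $\mb{U}$ be drawn from the CRE. Then for every real $\Delta R$,
\begin{align}
\Pr\big(\RIF(\mb{D},\mb{U})>\RBT+\Delta R\big)\leq c_0(K)\,2^{-\Delta R},
\label{eq:main}
\end{align}
where
\begin{align}
c_0(K)=\Big(1+\frac K2\Big)\Big(\frac{K+2}{2\pi}\Big)^{K/2}\big(2+\sqrt K\big)^K.
\label{eq:c0}
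\end{align}
Moreover, $c_0(K)<c(K)$ for every $K$, so \eqref{eq:main} implies Theorem~2 in \cite{DE}.
\end{theorem}

\begin{proof}
Put $t=2^{(\RBT+\Delta R)/K}$ and $\mb{G}=\frac rt\mb{D}^{1/2}\mb{U}^T$. By \eqref{eq:rateDU}, an outage is the event $\lambda_K(\mb{G})>r$. We have $\frac12\mb{G}^{-T}=\mb{B}\mb{U}^T$, where
\begin{align}
\mb{B}=\frac{t}{2r}\mb{D}^{-1/2},\qquad \det\mb{B}=\frac{t^K2^{-\RBT}}{(2r)^K}=\frac{2^{\Delta R}}{(2r)^K}.
\end{align}
Lemma~\ref{lem:detect}, Markov's inequality and Lemma~\ref{lem:mean} give, in turn,
\begin{align}
\Pr\big(\lambda_K(\mb{G})>r\big)\leq\Pr\big(S(\mb{B}\mb{U}^T)\geq1\big)\leq\E\,S(\mb{B}\mb{U}^T)\leq\Big(1+\frac K2\Big)(2r\kappa)^K\,2^{-\Delta R},
\end{align}
which is \eqref{eq:main}. The elementary inequality $c_0(K)<c(K)$ is checked in the Appendix.
\end{proof}

For example, $c_0(2)\approx14.8$ whereas $c(2)\approx92.4$, and $c_0(4)\approx700$ whereas $c(4)=12495$.

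For two sources and successive IF, Theorem~3 in \cite{DE} lowers the constant to $2\pi(5+3\sqrt2)\approx58.1$ by a separate argument based on Minkowski's second theorem. That bound is also a consequence of Theorem~\ref{thm:main}.

\begin{corollary}
\label{cor:suc}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align}
\Pr\big(\RSUC(\mb{D},\mb{U})>\RBT+\Delta R\big)\leq c_0(K)\,2^{-\Delta R}.
\end{align}
For $K=2$ the constant is $8(3+2\sqrt2)/\pi<15$.
\end{corollary}

\begin{proof}
For any covariance matrix and any full-rank $\mb{A}$, \eqref{eq:chol} gives $\ell_{k,k}^2\leq\sum_j\ell_{k,j}^2=\mb{a}_k^T(\mb{I}+\Kxx)\mb{a}_k$. Hence $\RSUC\leq\RIF$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Application: Relays in Rayleigh Fading}

As observed in Section~IV-A of \cite{DE}, no precoder is needed when the sources are the signals received by $K$ relays over an i.i.d.\ Gaussian channel. In that case $\Kxx=\mb{H}\mb{H}^T+\mb{I}$, where $\mb{H}\in\R^{K\times M}$ has independent $\mathcal{N}(0,\sigma^2)$ entries. If $\mb{P}$ is an independent CRE matrix, then $\mb{P}\mb{H}$ is distributed as $\mb{H}$ and has the same benchmark. Applying Theorem~\ref{thm:main} to $\mb{P}\Kxx\mb{P}^T$ conditionally on $\mb{H}$, and then averaging, yields
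\begin{align}
\Pr\Big(\RIF(\Kxx)>\frac12\log\det(\mb{I}+\Kxx)+\Delta R\Big)\leq c_0(K)\,2^{-\Delta R},
\end{align}
where the probability is now over the channel.

Complex signals require no new argument. The law of $\mb{U}$ entered only in Lemma~\ref{lem:mean}, through the facts that $\mb{U}$ is orthonormal and that each $\mb{U}^T\mb{y}$ is uniform on its sphere. Both hold for the $2K\times2K$ real representation of a Haar-distributed $K\times K$ unitary matrix. Theorem~\ref{thm:main} therefore holds for this ensemble as well, with $2K$ in place of $K$.

\section{Summary}

We have reproved the outage bound of Domanovitz and Erez for CRE-precoded IF source coding, for any number of Gaussian sources and any covariance matrix. The proof compares the Poisson summation formula at two points, bounds the mean of the resulting sum by an integral, and applies Markov's inequality. It gives a smaller constant in every dimension and includes the two-source bound for successive IF. We have not optimized the test function or the comparison with cubes, and we do not claim that $c_0(K)$ is the best possible constant.

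\appendix[Comparison of the Constants]

Substituting \eqref{eq:alpha} into \eqref{eq:c} and using $\Gamma(2+K/2)=(1+K/2)\Gamma(1+K/2)$, we find
\begin{align}
c(K)=K\Big(1+\frac K2\Big)\Big(\frac{K+3}{2}\Big)^{K/2}(K+c_{\max}).
\end{align}
For every $K$ we have $c_{\max}\geq(1+\sqrt K)^K$. For $K\geq4$ this is an equality by \eqref{eq:cmax}. For $K<4$ it is the inequality $(u+v)^K-v^K\geq u^K$ with $u=1+\sqrt K$ and $v=1-\sqrt K/2>0$. Hence, by \eqref{eq:c0},
\begin{align}
\frac{c_0(K)}{c(K)}\leq\frac1K\left(\frac{2+\sqrt K}{\sqrt\pi\,(1+\sqrt K)}\right)^K\leq\frac1K\left(\frac{3}{2\sqrt\pi}\right)^K<1.
\end{align}

\end{document}
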